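# FEEDBACK LOOP SIZE GOVERNS THE NUMBER OF INTERVENTIONS IN NONLINEAR CAUSAL REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observing the same unit before and after an intervention can reveal $d$ latent causal variables through an unknown nonlinear decoder. The best available theorem does this with $\lceil\log_2(d+1)\rceil$ environments, but only for acyclic models that satisfy a faithfulness condition. We remove both restrictions. If every strongly connected component of the latent graph has at most $s$ nodes, one fixed design with $O(s\log(2d/s))$ environments identifies the variables, the mechanisms, the hidden targets and the directed graph. No faithfulness or genericity is assumed, and the components are unknown. We also prove that $\max\{s,\lceil\log_2(d+1)\rceil\}$ environments are necessary. The minimax number is exactly $\lceil\log_2(d+1)\rceil$ over all acyclic models, faithful or not, and exactly $d$ under unrestricted feedback. Logarithmic designs remain possible with arbitrarily long loops in two cases: when a few known nodes break all loops, and when degrees are bounded and the model is regular up to the boundary of its support.

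## 1 INTRODUCTION

The goal of causal representation learning is to turn raw observations into variables on which interventions can be described. Same-unit pairs help because the noise of every untargeted mechanism is shared within a pair. Brehmer et al. (2022) identify a latent model from pairs with one intervention per node, and Li et al. (2025) identify abstractions from general target sets. Anonymous (2026) shows that $\lceil\log_2(d+1)\rceil$ environments suffice for full identification, provided that the graph is acyclic and the model satisfies terminal-response faithfulness (TRF). Regulated systems, such as gene networks and markets, need not meet either condition. They contain feedback, and effects along different paths can cancel.

Feedback creates two obstacles. First, the acyclic proof removes one sink at a time, and a cyclic graph may have no sink. Second, the interventional density no longer has one factor per target. It contains a principal minor of a Jacobian, which couples all targets inside a loop. The coupling causes real ambiguity: on three nodes, the optimal acyclic design cannot distinguish a collider from a feedback loop.

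We address both obstacles by comparing two candidate models one strongly connected component at a time. A terminal component of the first model selects a component of the second. On their union, any environment that targets exactly one unresolved node settles that node through a conditional quantile. If the design can isolate a node from every small set, all nodes are settled, the two components coincide, and we can remove them.

The converse requires solving a nonlinear system. With fewer environments than nodes in a loop, the data prescribe fewer principal minors than there are unknown functions. This count alone proves nothing, because the system loses derivatives and its solutions must preserve the supports of the variables. We construct exact, compactly supported solutions with the Nash–Moser theorem.

The paper makes three contributions:

1. *Identification with feedback and without faithfulness.* Components of size at most $s$ require only $O(s\log(2d/s))$ environments (Theorem 4.3). The case $s=1$ is the main theorem of Anonymous (2026) with TRF removed.
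2. *The cost of feedback.* At least $s$ environments are necessary, so unrestricted feedback requires exactly $d$ (Theorem 4.5 and Corollary 4.6).
3. *Long loops.* If $k$ known nodes break all loops, the optimal number is $\Theta(k+\log d)$. Boundary-regular models of degree $\Delta$ need only $O(\Delta^4\log d)$ environments, whatever their loops (Theorems 4.7 and 4.8).

## 2 PROBLEM FORMULATION

### 2.1 Latent structural model

The endogenous variables take values in open intervals $I_i$ and solve

$$Z_i=f_i(Z_{\mathrm{pa}(i)},U_i),\qquad i\in[d].\tag{1}$$

The graph $\mathcal G$ has an edge $j\to i$, $j\ne i$, exactly when $f_i$ varies with $z_j$. Cycles are allowed. Each $f_i$ is $C^1$, and $u_i\mapsto f_i(z_{\mathrm{pa}(i)},u_i)$ is a diffeomorphism of $(0,1)$ onto $I_i$. Inverting it writes (1) as $\mathbf U=\Psi(\mathbf Z)$, and

$$j\to i\iff\partial_j\Psi_i\not\equiv0\qquad(j\ne i).\tag{2}$$

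We assume that the equations have a unique smooth solution under every intervention. Precisely, $F=\Psi^{-1}$ exists, and for every $S\subseteq[d]$,

$$\Theta_S(u):=(F_S(u),u_{S^c})\ \text{ is a }C^1\text{ diffeomorphism of }(0,1)^d\text{ onto }I_S\times(0,1)^{S^c},\tag{3}$$

where $I_S=\prod_{i\in S}I_i$. We call such a map $F$ *solvable*. Every solvable map comes from a system (1), since $\Theta_{[d]\setminus\{i\}}\circ F^{-1}$ exchanges $z_i$ for $u_i$ and is invertible.

Condition (3) is a smooth version of the simple structural causal models of Bongers et al. (2021). It is automatic for acyclic graphs. It also holds for contractive systems with additive noise of full support.

The residual vector $\mathbf U$ has a positive density on $(0,1)^d$. We say that the model has *independent residuals* when this density is uniform. Other densities allow hidden confounding. The observation is $\mathbf X=g(\mathbf Z)$, where $g$ is an unknown $C^1$ diffeomorphism onto the observation space $\mathcal X$. The *residual chart* is $q=\Psi\circ g^{-1}$.

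### 2.2 Labeled paired interventions

A *design* is a list of hidden target sets $S_1,\dots,S_m\subseteq[d]$. Environment $e$ sets each $Z_i$, $i\in S_e$, to a draw $\zeta_i$ with a positive continuous density $\nu_i^e$ on $I_i$. The draws are independent of one another and of $\mathbf U$. The remaining equations are solved with the factual residuals, and the solution is decoded to $\mathbf X^{(e)}$.

The observed laws are those of $\mathbf X$ and of $(\mathbf X,\mathbf X^{(e)})$ for $e\in[m]$. The *signature* of node $i$ is $\sigma_i=\{e:i\in S_e\}$. This setting contains that of Anonymous (2026).

### 2.3 Loop size and selective designs

A *component* is a strongly connected component of $\mathcal G$. The *loop size* is the number of nodes in the largest component, so acyclic models have loop size one.

**Definition 2.1 (Selective design).** A design is *$r$-selective* if every nonempty $W\subseteq[d]$ with $|W|\le r$ satisfies $|S_e\cap W|=1$ for some $e$. It is *strongly $r$-selective* if, for every such $W$ and every $j\in W$, some $e$ has $S_e\cap W=\{j\}$.

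A design is 2-selective exactly when its signatures are nonempty and distinct. Write $\mathrm{sel}(n,r)$ for the smallest size of an $r$-selective design on $n$ nodes. Then

$$\mathrm{sel}(n,2)=\lceil\log_2(n+1)\rceil,\qquad\mathrm{sel}(n,r)\le n,\qquad\mathrm{sel}(n,r)=O\big(r\log(2n/r)\big)\ \text{ for }r\le n.\tag{4}$$

The last bound is classical (Komlós & Greenberg, 1985; Clementi et al., 2003). Section G recalls its proof.

### 2.4 Identification target

Primes denote the objects of a second model. Two models are *causally equivalent* if, after relabeling nodes, their target sets agree and

$$(g')^{-1}=h\circ g^{-1},\qquad q'=\tau\circ q$$

for coordinatewise diffeomorphisms $h$ and $\tau$. Then $\Psi'=\tau\circ\Psi\circ h^{-1}$. Equivalent models therefore have the same graph and, up to these changes of scale, the same mechanisms. With independent residuals, each $\tau_i$ is the identity or the reflection $u_i\mapsto1-u_i$.

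## 3 COMPONENT PEELING

The argument first aligns the residual coordinates and then works with one density per environment. We say that a function is *free of* $u_B$ if it does not depend on those coordinates.

### 3.1 Residual chart

Put $\mathbf V=q(\mathbf X^{(e)})$. By construction,

$$\Theta_{S_e}(\mathbf V)=(\zeta_{S_e},\mathbf U_{S_e^c}).\tag{5}$$

The pair $(\mathbf U,\mathbf V)$ therefore has support $\{(u,v):u_{S_e^c}=v_{S_e^c}\}$. Feedback does not affect this support, so the alignment argument of Anonymous (2026) still applies.

### 3.2 Principal-minor densities

For $T\subseteq S_e$, define

$$\rho_T^e(u):=\big|\det\partial_TF_T(u)\big|\prod_{i\in T}\nu_i^e(F_i(u)),\qquad\rho_\varnothing^e:=1,\tag{6}$$

where $\partial_TF_T=(\partial_jF_i)_{i,j\in T}$. By (3), $\rho_T^e$ is a probability density in $u_T$ for each value of $u_{T^c}$. By (5), the conditional density of $\mathbf V_{S_e}$ given $\mathbf U$ is $\rho_{S_e}^e(\cdot,\mathbf U_{S_e^c})$. Once the chart is known, the task is to recover $F$ from the $m$ functions $\rho_{S_e}^e$.

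### 3.3 Conditional quantiles

Under $\rho_T^e$, the variables $F_i$, $i\in T$, are independent. Suppose that all but one of them are known. The conditional distribution function of the remaining residual, given the known variables, is then a monotone transform of the remaining variable. An environment can thus settle one new node even when its targets share a loop.

### 3.4 A three-node worked example

Take $S_1=\{1,3\}$ and $S_2=\{2,3\}$, which is an optimal design for acyclic models. Use uniform replacements, a smooth bump function $\beta$ on $(0,1)$, and a small $\epsilon>0$. Set

$$G_i(u)=u_i+\epsilon\,\beta(u_i)\prod_{j\ne i}\beta'(u_j).$$

The map $(u_1,u_2,G_3)$ describes the collider $1\to3\leftarrow2$. In the map $(G_1,G_2,u_3)$, node 3 is a root and nodes 1 and 2 form a cycle. Both maps give the density $1+\epsilon\beta'(u_1)\beta'(u_2)\beta'(u_3)$ in both environments. The design fails because no environment isolates a node of $\{1,2,3\}$.

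### 3.5 Peeling and graph recovery

The density (6) factors over components. Given two models, we take a component $C$ of the first that has no outgoing edges. We then take the last component $C'$ of the second whose variables respond to $u_C$. Every other factor of the two densities is free of $u_C$ or of $u_{C'}$, so the comparison reduces to $C\cup C'$.

Choosing the last *responding* component, which need not be terminal a priori, is what makes faithfulness unnecessary. Once we show that $C=C'$, we integrate this component out and repeat. The graph is then read from (2).

## 4 IDENTIFICATION RESULTS

### 4.1 Residual coordinates and target signatures

We compare two models under the following condition.

**(R)** Both models have independent residuals, or no node's signature in the first model is contained in another node's signature.

**Proposition 4.1 (Residual alignment).** *Suppose that two models have the same observed laws, that the first has distinct signatures, and that (R) holds. After relabeling, their target sets agree and $\tau=q'\circ q^{-1}$ is coordinatewise. After replacing $F'$ by $F'\circ\tau$,*

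$$\rho_{S_e}^e=\rho_{S_e}'^{\,e}\quad\text{on }(0,1)^d\text{ for every }e.\tag{7}$$

This is essentially Theorem 4.1 of Anonymous (2026). Section B checks that its argument does not need acyclicity.

### 4.2 Two-component rigidity

The next result replaces the sink test of the acyclic theory.

**Theorem 4.2 (Two-component rigidity).** *Let $F,F'$ be solvable and let $C,C'\subseteq[d]$. Suppose that every nonempty $W\subseteq C\cup C'$ meets some $S_e$ in exactly one node. Suppose also that, for every $e$,*

$$a_e\,\rho_{S_e\cap C}^e=b_e\,\rho_{S_e\cap C'}'^{\,e},\tag{8}$$

*where $a_e$ and $b_e$ are positive and continuous, $a_e$ is free of $u_C$, and $b_e$ is free of $u_{C'}$. Then:*

*(i) for $i\in C\cap C'$, $F_i'=h_i\circ F_i$ for a scalar diffeomorphism $h_i$;*

*(ii) for $i\in C\setminus C'$, $F_i$ is free of $u_{C'}$;*

*(iii) for $i\in C'\setminus C$, $F_i'$ is free of $u_C$.*

Section D proves the three conclusions together, by isolating one node from the set on which they fail.

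### 4.3 Full causal identification

Strong connectivity turns (ii) and (iii) into $C=C'$. Induction then gives the main theorem.

**Theorem 4.3 (Full identification with feedback).** *Let two models have the same observed laws and loop sizes at most $s$ and $s'$. Suppose that the design of the first is $(s+s')$-selective and that (R) holds. Then the models are causally equivalent.*

*In particular, among models with independent residuals and loop size at most $s$, every $2s$-selective design identifies:*

*(i) the target sets and the residuals, up to a permutation and reflections;*

*(ii) the endogenous variables, up to the same permutation and strictly monotone scalar maps;*

*(iii) the mechanisms and every directed edge, including the edges inside loops.*

The proof is in Section E. For $s=s'=1$, the only design requirement is that signatures be nonempty and distinct. Theorem 4.3 of Anonymous (2026) therefore holds without TRF, and it covers the path cancellation in that paper's Example P.1.

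Hidden confounding costs at most $2\lceil\log_2d\rceil$ further environments. Number the nodes in binary, and for each digit add the set of nodes with that digit equal to one, together with its complement. No signature then contains another, so (R) holds for arbitrary residual densities.

### 4.4 Intervention complexity

Say that a design *confuses* two models if both use it and have the same observed laws, but their endogenous variables are not related by a permutation and scalar maps. All models constructed in this subsection are $C^\infty$, with independent residuals and uniform replacements.

**Proposition 4.4 (The order $2s$ is sharp).** *For every $s\ge1$ and $d\ge2s$, some $(2s-1)$-selective design confuses two models of loop size at most $s$ with different graphs.*

The next obstruction applies to every design. The *traces* of a design on $W$ are the distinct nonempty sets among the $S_e\cap W$.

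**Theorem 4.5 (Trace obstruction).** *Let $d\ge2$. If a design has fewer than $|W|$ traces on some $W\subseteq[d]$, then it confuses two models whose cycles all lie in $W$.*

Both results are proved in Section F. Let $m^\star(d,s)$ be the least size of a design under which the observed laws determine the equivalence class among all $d$-node models with independent residuals and loop size at most $s$.

**Corollary 4.6 (Number of environments).** *For $d\ge2$ and $1\le s\le d$,*

$$\max\{s,\lceil\log_2(d+1)\rceil\}\ \le\ m^\star(d,s)\ \le\ \mathrm{sel}(d,2s)=O\big(s\log(2d/s)\big).$$

*In particular, $m^\star(d,s)=\Theta(\log d)$ for each fixed $s$, and*

$$m^\star(d,1)=\lceil\log_2(d+1)\rceil,\qquad m^\star(d,d)=d.$$

Under unrestricted feedback, multi-node targets cannot save even one environment in the worst case.

### 4.5 Regimes with long loops

Theorem 4.5 uses loops with no restriction on their internal edges. Two kinds of structure restore logarithmic designs even when the whole graph is strongly connected.

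**Theorem 4.7 (Known feedback nodes).** *Let $d\ge2$, and fix $K\subseteq[d]$ with $|K|=k$ and $k+s\le d$. Consider models with independent residuals whose graph has loop size at most $s$ after $K$ is deleted. Suppose that the design contains $\{i\}$ for every $i\in K$, and that its target sets containing $K$ form a $2s$-selective design on $[d]\setminus K$. Then two such models with this design and the same observed laws are causally equivalent.*

*The optimal number of environments for this class lies between $\max\{k+s,\lceil\log_2(d+1)\rceil\}$ and $k+\mathrm{sel}(d-k,2s)$.*

When $K$ meets every cycle, so that $s=1$, these bounds are within a factor of two.

Call a model *boundary regular* if the $I_i$ are bounded, each $\Theta_S$ extends to a $C^1$ diffeomorphism between the closed boxes, and each $\nu_i^e$ extends to a positive continuous function on the closure of $I_i$.

**Theorem 4.8 (Sparse feedback networks).** *Let $\Delta\ge1$. Consider boundary-regular models with independent residuals whose in-degrees and out-degrees are at most $\Delta$. If two such models have the same observed laws and one has a strongly $(2\Delta+1)^2$-selective design, they are causally equivalent. Such designs exist with $O(\Delta^4\log d)$ environments.*

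The proofs are in Sections E.1, E.2 and G.

## 5 DISCUSSION AND CONCLUSION

Logarithmic identification from same-unit pairs requires neither acyclicity nor faithfulness. It requires a limit on how many variables can be tied together by dense feedback. The binary codes of the acyclic theory are the 2-selective designs, and loops of size $s$ are handled by $2s$-selective designs.

Three limitations remain. Corollary 4.6 is exact at $s=1$ and $s=d$, but between them its bounds differ by a factor $O(\min\{s,\log d\})$. Theorem 4.5 concerns recovery of the variables, and recovering only the graph might be cheaper. Finally, all results concern uniqueness at the population level and give no finite-sample guarantee.

# APPENDIX

## A RELATED WORK

**Paired observations.** The closest work is Anonymous (2026). From it we take the data model, the residual alignment argument, the use of normalized conditional distribution functions, the strategy of peeling from the end of the graph, and the logarithmic lower bound. That paper, Brehmer et al. (2022) and Li et al. (2025) all assume acyclicity.

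**Few environments.** Logarithmic designs for observed acyclic models go back to Eberhardt et al. (2005). Lee et al. (2026) obtain logarithmic designs and finite-sample bounds for linear acyclic models under linear mixing.

**Feedback.** Hyttinen et al. (2012) treat linear cyclic models with observed causal variables. Mokhtarian et al. (2023) treat observed nonlinear models under faithfulness. Their two-stage design uses $s+O(\log d)$ experiments, and they prove a lower bound of $s$ for identification from conditional independences. That bound does not apply to our setting, where the learner sees the entire joint law of each pair. Dai et al. (2026) characterize equivalence for linear non-Gaussian cyclic models with latent variables. Dadgostari & Nazemi (2026) build on that theory to study cyclic latent states behind an unknown observation map.

**Techniques.** Selective designs come from multiple-access communication, and strongly selective designs are the superimposed codes of Kautz & Singleton (1964). Resolving one isolated unknown at a time is the principle of iterative erasure decoding (Di et al., 2002). The plan of Section F is to invert a generic underdetermined linearization by a differential operator and then apply an implicit function theorem. This plan is due to Gromov (1986, Section 2.3). Our operator has a special form and a nontrivial cokernel, so we prove the required inversion directly.

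## B RESIDUAL AND SIGNATURE IDENTIFICATION

*Proof of Proposition 4.1.* Equality of the paired supports gives

$$u_{S_e^c}=v_{S_e^c}\iff\tau(u)_{(S_e')^c}=\tau(v)_{(S_e')^c}.$$

The diffeomorphism $\tau$ thus maps slices of dimension $|S_e|$ onto slices of dimension $|S_e'|$, so $|S_e|=|S_e'|$. Moreover, $\partial_i\tau_j\equiv0$ whenever $i\in S_e$ and $j\notin S_e'$. Hence

$$\partial_i\tau_j\not\equiv0\ \Longrightarrow\ \sigma_i\subseteq\sigma_j'.\tag{9}$$

A nonzero term in the expansion of $\det D\tau$ at any point gives a permutation $\pi$ with $\sigma_i\subseteq\sigma'_{\pi(i)}$ for all $i$. Since $\sum_i|\sigma_i|=\sum_e|S_e|=\sum_i|\sigma_i'|$, every inclusion is an equality. Relabel so that $\pi$ is the identity.

If no signature contains another, (9) shows that $\tau$ is coordinatewise.

Otherwise both models have independent residuals. Order the nodes by increasing $|\sigma_i|$. By (9) and distinctness, $\tau_j$ depends only on $u_1,\dots,u_j$, so $\partial_j\tau_j$ has a constant nonzero sign. Suppose inductively that $\tau_1,\dots,\tau_{j-1}$ are identities or reflections. Because $\tau(\mathbf U)$ is uniform, $\tau_j(u_{<j},\cdot)$ preserves the uniform law for almost every $u_{<j}$. A strictly monotone continuous map with this property is the identity or the reflection. Continuity and the constant sign give the same choice for every $u_{<j}$.

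Since $\tau$ is coordinatewise, $F'\circ\tau$ is solvable, has the graph of $F'$, and satisfies (5) in the chart $q$. The two sides of (7) are now continuous versions of the same conditional density, so they agree everywhere. ∎

## C SOLVABLE MAPS AND CONDITIONAL QUANTILES

We list components in an order in which every edge between components points forward.

**Lemma C.1 (Block structure).** *Let $F$ be solvable, with components $C_1,\dots,C_p$.*

*(a) No edge enters $R\subseteq[d]$ from outside if and only if $F_R$ is free of $u_{R^c}$. In that case $F_R$ is solvable on $(0,1)^R$, and its graph is the induced subgraph on $R$.*

*(b) If $A,B\subseteq S_e$ are disjoint and $F_A$ is free of $u_B$, then $\rho^e_{A\cup B}=\rho_A^e\rho_B^e$. In particular, $\rho^e_{S_e}=\prod_l\rho^e_{S_e\cap C_l}$. Also, $\rho_A^e$ is free of every coordinate of which $F_A$ is free.*

*(c) If $C$ is a component, $\varnothing\ne B\subseteq C$, and $F_{C\setminus B}$ is free of $u_B$, then $B=C$.*

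*Proof.* The matrices $DF(u)$ and $D\Psi(F(u))$ are inverse to each other, so they are block triangular for the same partitions. On a box, a function is free of a coordinate exactly when the corresponding derivative vanishes identically. Together with (2), this proves the equivalence in (a). For $S\subseteq R$, the map $\Theta_S$ is then the product of its restriction to $(0,1)^R$ with an identity map, and $F_R^{-1}=\Psi_R$. This completes (a).

Part (b) follows from (6), (a) and the determinant formula for block triangular matrices.

For (c), block triangularity gives $\partial_C\Psi_C=(\partial_CF_C)^{-1}$. Thus $\partial_BF_{C\setminus B}\equiv0$ implies $\partial_B\Psi_{C\setminus B}\equiv0$. No edge leads from $B$ to $C\setminus B$, so strong connectivity forces $B=C$. ∎

**Lemma C.2 (Conditional quantile).** *Let $j\in T\subseteq S_e$. Fix $u_{T^c}$ and give $u_T$ the density $\rho_T^e$. Then $F_T$ has density $\prod_{i\in T}\nu_i^e$. The conditional distribution function of $u_j$ given $F_{T\setminus\{j\}}$, evaluated at the point $u$, equals $Q(F_j(u))$ almost everywhere. Here $Q:I_j\to(0,1)$ is a diffeomorphism that does not depend on $u_{T^c}$.*

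*Proof.* The first claim is the change of variables (3). The map $\Theta_T\circ\Theta_{T\setminus\{j\}}^{-1}$ is a diffeomorphism of boxes that changes only coordinate $j$, from $u_j$ to $F_j$. It is therefore strictly monotone in that coordinate, in the same direction on the whole box. Since $F_j$ is independent of $F_{T\setminus\{j\}}$, we may take $Q$ to be the distribution function of $\nu_j^e$ in the increasing case and its survival function in the decreasing case. ∎

## D PROOF OF TWO-COMPONENT RIGIDITY

*Proof of Theorem 4.2.* Let $W$ be the set of nodes of $C\cup C'$ at which the relevant conclusion fails, and suppose that $W\ne\varnothing$. Choose $e$ with $S_e\cap W=\{j\}$ and drop the index $e$ from the functions. Put

$$A=S_e\cap(C\setminus C'),\qquad B=S_e\cap C\cap C',\qquad A'=S_e\cap(C'\setminus C).$$

Every node of these three sets other than $j$ satisfies its conclusion.

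*Case 1: $j\in B$.* Here $F_A$ is free of $u_{C'}$ and $F'_{A'}$ is free of $u_C$. By Lemma C.1(b), equation (8) becomes

$$a\,\rho_A\,\rho_B=b\,\rho'_{A'}\,\rho'_B.$$

The factors $a,\rho_A,b,\rho'_{A'}$ are all free of $u_B$. Both $\rho_B$ and $\rho_B'$ integrate to one in $u_B$, so $\rho_B=\rho_B'$.

By (i) on $B\setminus\{j\}$, conditioning on $F_{B\setminus\{j\}}$ is the same as conditioning on $F'_{B\setminus\{j\}}$. Applying Lemma C.2 to both maps with $T=B$ gives $Q(F_j)=Q'(F_j')$ almost everywhere, and hence everywhere. Thus (i) holds at $j$.

*Case 2: $j\in A'$.* Again $F_A$ is free of $u_{C'}$, so (8) gives

$$\rho'_{A'\cup B}=\frac{\rho_A}{b}\,a\,\rho_B.$$

The factor $\rho_A/b$ is free of $u_{A'\cup B}$, and $a$ is free of $u_B$. Integrating first in $u_B$ and then in $u_{A'}$ gives $1=(\rho_A/b)\int a\,du_{A'}$. This integral is therefore finite, and

$$\rho'_{A'\cup B}=\bar a\,\rho_B,\qquad\bar a:=\frac{a}{\int a\,du_{A'}}.\tag{10}$$

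The function $\bar a$ is free of $u_C$.

Let $w$ denote the coordinates outside $C\cup A'$. Fix $w$ and $u_{C\setminus B}$, and give $u_{A'\cup B}$ the density (10). Then $u_{A'}$ has density $\bar a$. Conditionally on $u_{A'}$, the vector $F_B$ has the fixed density $\prod_{i\in B}\nu_i$, by Lemma C.2. Hence $F_B$ is independent of $u_{A'}$. By (i) on $B$, so is $F_B'$.

By (iii) on $A'\setminus\{j\}$, the pair $(u_j,F'_{A'\setminus\{j\}})$ is a function of $u_{A'}$ and $w$. We can therefore omit $F_B'$ when conditioning $u_j$ on $(F'_{A'\setminus\{j\}},F_B')$. The resulting conditional distribution function is computed from $\bar a$ and $F'_{A'\setminus\{j\}}$ alone, and both are free of $u_C$. Its value at $u$ is thus a function $H_w(u_{A'})$ that does not depend on the chosen $u_{C\setminus B}$.

Lemma C.2, applied to $F'$ with $T=A'\cup B$, now gives

$$Q'(F_j'(u))=H_w(u_{A'})\quad\text{for almost every }u_{A'\cup B},$$

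for every $w$ and every $u_{C\setminus B}$. By Fubini's theorem and continuity, $F_j'$ is free of $u_C$. Thus (iii) holds at $j$.

*Case 3: $j\in A$.* Exchanging the two models in Case 2 gives (ii) at $j$.

Every case contradicts $j\in W$, so $W$ is empty. ∎

## E FULL CAUSAL IDENTIFICATION FROM THE OBSERVED LAWS

**Lemma E.1 (Component peeling).** *Let $F,F'$ be solvable maps with loop sizes at most $s,s'$. If (7) holds for an $(s+s')$-selective design, then $F'=h\circ F$ for a coordinatewise diffeomorphism $h$.*

*Proof.* We induct on the number of nodes, the empty case being trivial. Let $C$ be the last component of $F$, and let $C_1',\dots,C_p'$ be the components of $F'$. Since $F'$ is injective, there is a largest $t$ such that $F'_{C_t'}$ is not free of $u_C$. Put $C'=C_t'$ and

$$a_e=\frac{\rho^e_{S_e\setminus C}}{\prod_{l>t}\rho'^{\,e}_{S_e\cap C_l'}},\qquad b_e=\prod_{l<t}\rho'^{\,e}_{S_e\cap C_l'}.$$

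By Lemma C.1(a,b), the numerator of $a_e$ is free of $u_C$, and $b_e$ is free of $u_{C'}$. The denominator of $a_e$ is free of $u_C$ by the choice of $t$. Equation (7) is therefore of the form (8). Since $|C\cup C'|\le s+s'$, Theorem 4.2 applies.

The set $B=C\cap C'$ is nonempty, because otherwise (iii) would make $F'_{C'}$ free of $u_C$. Conclusion (ii) and Lemma C.1(c) give $B=C$. Conclusion (iii) and the same lemma give $B=C'$. Hence $C=C'$, and (i) gives $F_i'=h_i\circ F_i$ for all $i\in C$.

Let $R=C^c$. The map $F_R'$ is free of $u_C$: this holds for components before $C'$ by their order, and for components after $C'$ by the choice of $t$. Thus $F_R$ and $F_R'$ are both solvable, with the same bounds on loop size. Integrating (7) in $u_{S_e\cap C}$ gives $\rho^e_{S_e\cap R}=\rho'^{\,e}_{S_e\cap R}$. The design restricted to $R$ is still $(s+s')$-selective, so the induction hypothesis applies. ∎

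*Proof of Theorem 4.3.* The design is 2-selective, so its signatures are distinct. Proposition 4.1 aligns the target sets and residuals. Lemma E.1 then gives

$$(g')^{-1}=F'\circ q=h\circ F\circ q=h\circ g^{-1},$$

where $F'$ is the aligned map. This is causal equivalence. ∎

### E.1 Known feedback nodes

*Proof of the identification claim in Theorem 4.7.* The signatures are distinct, so Proposition 4.1 gives (7) without relabeling. For $i\in K$, Lemma C.2 with $T=\{i\}$ gives $F_i'=h_i\circ F_i$. Rescale these variables of the second model, together with their replacement densities, so that $F_K'=F_K$. Then $\Theta_K'=\Theta_K$.

Put $R=K^c$. For $z\in I_K$, define

$$F^z(u_R)=F_R\big(\Theta_K^{-1}(z,u_R)\big).$$

This map is solvable, because its maps (3) are slices of $\Theta_{K\cup S}\circ\Theta_K^{-1}$. Its inverse is $\Psi_R(z,\cdot)$, so its loop size is at most $s$. Define $F'^z$ in the same way.

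Suppose that $S_e\supseteq K$. In the coordinates $\Theta_K$, the density $\rho^e_{S_e}$ becomes the product of $\prod_{i\in K}\nu_i^e(z_i)$ with the density (6) of $F^z$ on $S_e\cap R$. The same holds in the second model. Normalizing in $u_{S_e\cap R}$ shows that $F^z$ and $F'^z$ satisfy (7) for these environments. By Lemma E.1, $F_i'^z=h_i^z\circ F_i^z$ for every $i\in R$.

It remains to show that $h_i^z$ does not depend on $z$. Fix an environment containing $K\cup\{i\}$. By Lemma C.2, $h_i^z$ carries $\nu_i^e$ to $\nu_i'^{\,e}$. Exactly two diffeomorphisms do this, one increasing and one decreasing. Now $h_i^z(z_i)$ is a coordinate of $F'\circ F^{-1}$, so it is continuous in $z$. Since $I_K$ is connected, the same diffeomorphism occurs for every $z$. ∎

### E.2 Sparse feedback networks

*Proof of the identification claim in Theorem 4.8.* Align the models by Proposition 4.1. Reflections preserve boundary regularity, and (7) extends continuously to the closed cube.

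By the extension of $\Theta_{\{l\}}$, the function $F_l$ equals a fixed endpoint $z_l^0$ of $I_l$ on $\{u_l=0\}$. Hence $F$ maps the face $\Phi_W=\{u_{W^c}=0\}$ onto the face $\{z_{W^c}=z^0_{W^c}\}$.

Fix a node $i$, and let $W=\{i\}\cup\mathrm{pa}(i)\cup\mathrm{pa}'(i)$. Let $W^+$ consist of $W$ and its children in either graph. Then $|W|\le2\Delta+1$ and $|W^+|\le(2\Delta+1)^2$. Given $j\in W$, choose $e$ with $S_e\cap W^+=\{j\}$.

Let $l\in S_e\setminus\{j\}$. On $\Phi_W$, the only nonzero entry in row $l$ of $DF$ is the diagonal one, so $\partial_lF_l=1/(\partial_l\Psi_l\circ F)$. Since $l\notin W^+$, the function $\Psi_l$ is free of $z_W$. Thus $\partial_lF_l$ and $\nu_l^e(F_l)$ are nonzero constants on $\Phi_W$. It follows that $\rho^e_{S_e}$ is a positive constant multiple of $\rho^e_{\{j\}}$ on this face.

The same is true for the second model. Normalizing and integrating in $u_j$ gives $F_j'=h_j\circ F_j$ on $\Phi_W$, for a scalar diffeomorphism $h_j$. This map does not depend on which such set $W\ni j$ is used, because $F_j$ takes all its values on the common edge $\Phi_{\{j\}}$.

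Consequently $\Psi_i(z)=\Psi_i'(h(z))$ on $F(\Phi_W)$, since both sides equal $u_i$. Both sides depend only on $z_W$, so the identity holds everywhere. As $i$ was arbitrary, $F'=h\circ F$. ∎

## F INTERVENTION LOWER BOUNDS

### F.1 Explicit collisions

All our examples have the following form. Let $G$ be a smooth map on $(0,1)^W$ such that $G-\mathrm{id}$ has compact support and $\|DG-\mathbf I\|_{\mathrm{op}}\le1/2$. Extend it by the identity in the other coordinates to obtain $F$.

Each map $(G_S,u_{W\setminus S})$ is the identity plus a compactly supported contraction. It is a diffeomorphism of $\mathbb R^W$ that fixes the complement of the open cube, so it preserves the cube. Hence $F$ is solvable, and all its edges lie in $W$.

Take independent residuals, uniform replacements and the decoder $g=F^{-1}$. Then $\mathbf X=\mathbf U$ and $\mathbf Z=F(\mathbf X)$. By (6), the observed laws depend on $G$ only through the minors

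$$J_T(G):=\det\partial_TG_T,\qquad T\text{ a trace on }W.\tag{11}$$

**Lemma F.1 (Elementary collisions).**

*(a) If $d\ge2$ and some signature is empty, the design confuses two acyclic models.*

*(b) Let $P,P'$ be disjoint nonempty sets with $|S_e\cap P|=|S_e\cap P'|\le1$ for all $e$. Then the design confuses two models with different graphs and loop sizes at most $|P|$ and $|P'|$.*

*Proof.* Let $\beta\ne0$ be smooth with compact support in $(0,1)$. Given $W$ with $|W|\ge2$ and a small $\epsilon>0$, *perturbing* node $i\in W$ means replacing coordinate $i$ of the identity map by

$$u_i+\epsilon\,\beta(u_i)\prod_{j\in W\setminus\{i\}}\beta'(u_j).$$

A perturbed coordinate depends on every $u_j$, $j\in W$. So once node $i$ is perturbed, no variable of the model is a scalar transform of $u_i$.

For (a), let $W$ consist of an untargeted node and one other node. Perturbing the untargeted node leaves all minors (11) equal to one, as for the identity map.

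For (b), let $W=P\cup P'$. Perturb the nodes of $P$ in one model and the nodes of $P'$ in the other. Every trace consists of one node from each set, and its minor equals $1+\epsilon\prod_{j\in W}\beta'(u_j)$ in both models. The nodes that have parents are exactly $P$ in the first model and exactly $P'$ in the second. ∎

*Proof of Proposition 4.4.* Use the pairs $\{i,i+1\}$ for $i<2s$ and the singletons $\{i\}$ for $i>2s$. A nonempty set of size below $2s$ either contains a node $i>2s$ or is a proper subset of the path on $[2s]$. In both cases some target set meets it exactly once. Now apply Lemma F.1(b) to the odd and even nodes of $[2s]$. ∎

### F.2 A minimal deficient set

We turn to Theorem 4.5. Shrink $W$ to an inclusion-minimal set with fewer traces than nodes. If $|W|=1$, Lemma F.1(a) applies. Assume from now on that $W=[n]$ with $n\ge2$, and let $\mathcal F$ be its family of traces. Deleting a node leaves at least $n-1$ traces, so $|\mathcal F|=n-1$.

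For a nonempty subfamily $E\subseteq\mathcal F$, write $\cup E$ and $\cap E$ for its union and intersection. Minimality gives

$$|{\cup E}|\ge|E|+1,\tag{12}$$

$$|{\cup E}\setminus{\cap E}|\ge|E|\quad\text{if }|E|\ge2\text{ and }{\cap E}\ne\varnothing.\tag{13}$$

Inequality (12) is clear if $\cup E=W$. Otherwise $W\setminus{\cup E}$ is a nonempty proper subset with at most $n-1-|E|$ traces, so it has at most that many nodes.

For (13), delete the nonempty set ${\cup E}\setminus{\cap E}$. The members of $E$ merge into one trace. The remaining nonempty proper subset has at most $n-|E|$ traces, and hence at most $n-|E|$ nodes.

### F.3 The symbol of the linearized system

Let $\mathbf A$ be a complex $n\times n$ matrix with nonzero principal minors. Let $\mathbf B_T$ be the inverse of $\mathbf A_{TT}$, padded with zeros to size $n\times n$. For $\xi\in\mathbb C^n$, let $\mathbf M(\mathbf A,\xi)$ be the $(n-1)\times n$ matrix with rows

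$$x_T=\xi^\top\mathbf B_T,\qquad T\in\mathcal F.$$

**Lemma F.2 (Generic symbol).** *For every $\mathbf A$ in a nonempty Zariski-open set $\mathcal A$:*

*(a) the rows $x_T$ are linearly independent for all $\xi$ outside an algebraic set of codimension at least two;*

*(b) if $p(\xi)$ is a nonzero polynomial vector with $\mathbf Mp\equiv0$, then the only constant vector $a$ with $a^\top p\equiv0$ is $a=0$.*

*Proof.* For (a), it suffices to show that the rank drops in codimension at least two in the space of pairs $(\mathbf A,\xi)$. The claim for generic $\mathbf A$ then follows from the theorem on dimensions of fibers.

Suppose instead that the rank drops on an irreducible hypersurface $H$. Choose a minimal $E\subseteq\mathcal F$ whose rows are dependent throughout $H$. A single row vanishes only when $\xi_T=0$, and $|T|\ge2$ by (12). Hence $|E|\ge2$.

Near a generic smooth point of $H$, the rows in $E$ have rank $|E|-1$ on $H$. They satisfy a relation $\sum_{T\in E}c_Tx_T=0$ that is unique up to scale, has every $c_T\ne0$, and can be chosen holomorphically along $H$. At this point put

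$$\mathcal K=\{p\in\mathbb C^{\cup E}:x_Tp=0\text{ for all }T\in E\},\qquad\dim\mathcal K=|{\cup E}|-|E|+1.$$

By (12), $\dim\mathcal K\ge2$.

Differentiate the relation along a tangent vector $(\dot{\mathbf A},\dot\xi)$ of $H$, and apply the result to $p\in\mathcal K$. Using $\dot{\mathbf B}_T=-\mathbf B_T\dot{\mathbf A}\mathbf B_T$ and writing $y_T=\mathbf B_Tp$, we obtain

$$\omega_p(\dot{\mathbf A},\dot\xi):=\sum_{T\in E}c_T\big(\dot\xi^\top y_T-x_T\dot{\mathbf A}y_T\big)=0.$$

All the linear forms $\omega_p$ therefore lie in the one-dimensional conormal space of $H$. Let $\mathcal K_0$ be the space of $p\in\mathcal K$ for which $\omega_p$ does not involve $\dot{\mathbf A}$. It has codimension at most one in $\mathcal K$.

For $p\in\mathcal K_0$ and each coordinate $j$, we have $\sum_Tc_T(y_T)_j\,x_T=0$. Uniqueness of the relation implies that all the $y_T$ equal one vector $y$. This vector is supported on $I:={\cap E}$ and satisfies $\xi^\top y=x_Tp=0$. It determines $p$, because $p$ and $\mathbf Ay$ agree on each $T\in E$. Thus

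$$\dim\mathcal K_0\le\dim\{y\in\mathbb C^I:\xi^\top y=0\}.$$

There are three cases.

- If $I=\varnothing$, then $\dim\mathcal K\le1$, a contradiction.
- If $\xi_I$ does not vanish identically on $H$, it is nonzero at our generic point. Then $\dim\mathcal K\le|I|$, contradicting (13).
- If $I\ne\varnothing$ and $\xi_I\equiv0$ on $H$, then $I=\{i\}$ and $H=\{\xi_i=0\}$. The conormal does not involve $\dot{\mathbf A}$, so $\mathcal K=\mathcal K_0$ has dimension at most one, again a contradiction.

This proves (a).

For (b), append the row $a^\top$ to $\mathbf M$. The resulting square matrix annihilates $p$, so its determinant vanishes identically. Outside the exceptional set in (a), we therefore have $a^\top=c(\xi)^\top\mathbf M(\mathbf A,\xi)$ for a unique holomorphic $c$. Holomorphic functions extend across analytic sets of codimension at least two, so the identity holds on all of $\mathbb C^n$. At $\xi=0$ it gives $a=0$. ∎

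### F.4 A differential right inverse

For a smooth map $G$, let $\mathbf C_T$ be the adjugate of $\partial_TG_T$, padded with zeros. Thus $\mathbf C_T=J_T\mathbf B_T$ with $\mathbf A=DG$. The columns of $\mathbf C_T$ are divergence-free by the Piola identity. The linearization of the minors (11) and its formal adjoint are therefore

$$(L_Gv)_T=\operatorname{div}(\mathbf C_Tv),\qquad L_G^*\phi=-\sum_{T\in\mathcal F}\mathbf C_T^\top\nabla\phi_T.\tag{14}$$

Put $N=n^2$. The *jet* of $G$ at a point is the list of its derivatives of orders $1,\dots,N+1$.

**Lemma F.3 (Generic inversion).** *There is a dense open set $\mathcal O$ of real jets such that the following hold on any open set where the jets of $G$ lie in $\mathcal O$.*

*(a) There is a linear differential operator $R_G$, whose coefficients are fixed smooth functions of finitely many derivatives of $G$, such that*

$$L_GR_Gw=(\operatorname{div}w_T)_{T\in\mathcal F}$$

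*for every family $w$ of smooth vector fields $w_T$ with components only in $T$.*

*(b) Every nonempty open subset contains the support of a nonzero, smooth, compactly supported $v_0$ with $L_Gv_0=0$.*

*Proof.* Work at the origin. Let $\Lambda$ send the Taylor polynomial of $\phi$ of degree $N+1$ to that of $L_G^*\phi$ of degree $N$. The entries of $\Lambda$ are polynomials in the jet of $G$. Let $\mathcal O$ be the set of jets at which $\Lambda$ attains its largest rank and $DG\in\mathcal A$. This set is open and dense.

*Step 1: a compatibility condition.* The ratio of the dimension of the domain of $\Lambda$ to that of its target is

$$\frac{(n-1)\binom{n+N+1}{n}}{n\binom{n+N}{n}}=\frac{n^3-1}{n^3+n}<1.$$

So some nonzero functional $\ell(\psi)=\sum_i(P_i(\partial)\psi_i)(0)$ annihilates the image. Let $\kappa\le N$ be the degree of the polynomial vector $P$, and let $p\ne0$ be its homogeneous part of degree $\kappa$. For a smooth vector function $\psi$ and a real vector $\xi$,

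$$\ell\big(\psi\exp(\lambda\xi^\top u)\big)=\lambda^\kappa p(\xi)^\top\psi(0)+\text{lower powers of }\lambda.\tag{15}$$

Apply $\ell L_G^*=0$ to $\phi_T=\exp(\lambda\xi^\top u)$, with the other entries of $\phi$ zero. The leading coefficient in $\lambda$ gives $x_Tp(\xi)=0$. Hence $\mathbf Mp\equiv0$.

*Step 2: the kernel of $\Lambda$.* We claim that

$$\Lambda\phi=0\ \Longrightarrow\ \partial_j\phi_T(0)=0\quad\text{for all }j\in T\in\mathcal F.\tag{16}$$

Since the rank is constant on $\mathcal O$, the functional $\ell$ extends smoothly as an annihilator along any variation of $G$. Differentiating $\ell\Lambda=0$ and applying the result to $\phi\in\ker\Lambda$ gives $\ell\dot\Lambda\phi=0$.

Use the variation $\dot G=\eta\exp(\lambda\xi^\top u)$ with $\eta\in\mathbb R^n$. Then

$$\dot{\mathbf C}_T=\lambda\exp(\lambda\xi^\top u)\,J_T\big[(x_T\eta)\mathbf B_T-\mathbf B_T\eta\,x_T\big].$$

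By (15), the coefficient of $\lambda^{\kappa+1}$ in $\ell\dot\Lambda\phi=0$ gives, at the origin,

$$\sum_TJ_T\Big[(x_T\eta)\big(\nabla\phi_T^\top\mathbf B_Tp\big)-\big(\nabla\phi_T^\top\mathbf B_T\eta\big)(x_Tp)\Big]=0.$$

The second term vanishes by Step 1. Since $\eta$ is arbitrary, Lemma F.2(a) gives $\nabla\phi_T(0)^\top\mathbf B_Tp(\xi)\equiv0$ for every $T$. Lemma F.2(b) then gives $\mathbf B_T^\top\nabla\phi_T(0)=0$, which is (16).

*Step 3: transposition.* By (16), each functional $\phi\mapsto\partial_j\phi_T(0)$ with $j\in T$ factors through $\Lambda$. Choose the factorization given by the Moore–Penrose inverse, which is smooth on matrices of constant rank. By translation invariance, at every point with jet in $\mathcal O$,

$$\partial_j\phi_T=\sum_{|\alpha|\le N}\gamma_{T,j,\alpha}^\top\,\partial^\alpha(L_G^*\phi),$$

where the $\gamma_{T,j,\alpha}$ are smooth functions of the jet. Define

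$$R_Gw=-\sum_{T}\sum_{j\in T}\sum_{|\alpha|\le N}(-\partial)^\alpha\big(\gamma_{T,j,\alpha}\,w_{T,j}\big).$$

For compactly supported $\phi$, integration by parts gives

$$\int\phi^\top L_GR_Gw=\int(L_G^*\phi)^\top R_Gw=-\sum_T\int\nabla\phi_T^\top w_T=\sum_T\int\phi_T\operatorname{div}w_T.$$

This proves (a).

For (b), constant rank lets us choose the nonzero annihilator $\ell$ smoothly in the base point, near any given point. This defines a nonzero differential operator $\mathsf P$ with $\mathsf PL_G^*=0$. Its adjoint is nonzero and satisfies $L_G\mathsf P^*=0$. Take $v_0=\mathsf P^*\varphi$ for a test function $\varphi$ with $\mathsf P^*\varphi\ne0$. ∎

### F.5 An exact collision

We use the following result.

**Nash–Moser theorem** (Hamilton, 1982, Part III, Theorem 1.1.3). *Let $\mathcal E_1,\mathcal E_2$ be tame Fréchet spaces, let $\mathcal N\subseteq\mathcal E_1$ be open, and let $\mathcal P:\mathcal N\to\mathcal E_2$ be a smooth tame map. If the derivatives $D\mathcal P(v)$ have right inverses that form a smooth tame map $\mathcal N\times\mathcal E_2\to\mathcal E_1$, then $\mathcal P$ is locally surjective.*

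We also use standard facts from Part II of that paper. Smooth functions on a torus form a tame space. Finite products and tame direct summands of tame spaces are tame. Smooth nonlinear differential operators are smooth tame maps, and such maps are closed under composition.

*Proof of Theorem 4.5.*

*The base model.* Since $\mathcal O$ is dense, we can add a small polynomial times a cutoff function to the identity and obtain a map $G^0$ with three properties. The difference $G^0-\mathrm{id}$ has compact support in $(0,1)^n$. We have $\|DG^0-\mathbf I\|_{\mathrm{op}}<1/4$. Finally, the jet of $G^0$ at the center of the cube lies in $\mathcal O$.

Choose a small closed cube $\Omega$ around the center such that the jets lie in $\mathcal O$ on a neighborhood of $\Omega$. By Lemma F.3(b), fix $v_0\ne0$ supported in $\Omega$ with $L_{G^0}v_0=0$.

*The spaces.* Let $\mathcal E$ be the space of smooth functions supported in $\Omega$, graded by the $C^r$ norms. To see that it is tame, place $\Omega$ in a torus. On a circle, Seeley's (1964) operator extends smooth functions from a closed arc and is bounded in every $C^r$ norm. Subtracting from a function the extension of its restriction is a projection onto the functions that vanish on the arc. Applying such a projection in each variable gives a tame projection onto $\mathcal E$.

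For each $j$, let $\chi_j$ be a smooth function of integral one supported in the $j$th side of $\Omega$, and put $\Pi_j\psi=\chi_j(u_j)\int\psi\,du_j$. The space

$$\mathcal Y_T=\Big\{\psi\in\mathcal E:\int\psi\,du_T\equiv0\Big\}$$

is the image of the tame projection $1-\prod_{j\in T}\Pi_j$, so it is tame. If $T=\{j_1,\dots,j_t\}$ and $\psi\in\mathcal Y_T$, then

$$\psi=\sum_{l=1}^t(1-\Pi_{j_l})\Pi_{j_{l-1}}\cdots\Pi_{j_1}\psi.$$

The $l$th term has zero integral in $u_{j_l}$, so its primitive in that variable lies in $\mathcal E$. These primitives form a vector field $\mathsf D_T\psi$ with components in $T$ and divergence $\psi$. The map $\mathsf D=(\mathsf D_T)_T$ is linear and tame on $\mathcal Y=\prod_T\mathcal Y_T$.

*The nonlinear map.* For $v$ in a small neighborhood $\mathcal N$ of zero in $\mathcal E^n$, define

$$\mathcal P(v)=\Big(\big(J_T(G^0+v)-J_T(G^0)\big)_{T\in\mathcal F},\ \langle v,v_0\rangle\Big),$$

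where $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. The first entry equals $\int_0^1L_{G^0+\theta v}v\,d\theta$, which lies in $\mathcal Y$ by (14). So $\mathcal P$ is a smooth tame map into $\mathcal Y\times\mathbb R$. Put

$$\mathsf V(v)=R_{G^0+v}\mathsf D,\qquad v_1(v)=v_0-\mathsf V(v)L_{G^0+v}v_0.$$

Then $\mathsf V(v)$ is a right inverse of $L_{G^0+v}$ on $\mathcal Y$, we have $L_{G^0+v}v_1(v)=0$, and $v_1(0)=v_0$. Take $\mathcal N$ small enough that the jets over $\Omega$ stay in $\mathcal O$, that $\|Dv\|_{\mathrm{op}}<1/4$, and that $\langle v_1(v),v_0\rangle\ne0$. The maps

$$(\psi,t)\longmapsto\mathsf V(v)\psi+\frac{t-\langle\mathsf V(v)\psi,v_0\rangle}{\langle v_1(v),v_0\rangle}\,v_1(v)$$

form a smooth tame family of right inverses of $D\mathcal P(v)$. They take values in $\mathcal E^n$ because differential operators do not enlarge supports.

*The collision.* By the Nash–Moser theorem, $\mathcal P(v)=(0,t)$ has a solution $v\in\mathcal N$ for some $t\ne0$. Then $v\ne0$, and $G^0$ and $G^0+v$ have the same minors (11). By Section F.1, they define models with the same observed laws and all edges in $W$.

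Both maps equal the identity near the boundary of $(0,1)^n$. Since $n\ge2$, each coordinate takes every value of $(0,1)$ in that region. Any permutation and scalar maps relating the two sets of variables must therefore be identities. That would force $v=0$, so the design confuses the two models. ∎

## G COUNTING ENVIRONMENTS

*Existence of designs.* Binary codes and singletons give the first two claims in (4).

For the third, let $t$ run through the numbers $r,r/2,r/4,\dots$ that are at least one. Form a random set by including each node independently with probability $1/(2t)$. If $t/2<|W|\le t$, this set meets $W$ exactly once with probability at least $1/8$. There are at most $(3n/t)^t$ such sets $W$. By a union bound, some choice of $\lceil8t\ln(3n/t)\rceil$ sets serves all of them. Summing over $t$ gives $O(r\log(2n/r))$.

For strong selectivity, include each node with probability $1/r$. Each of the at most $d^r$ requirements is met with probability at least $1/(3r)$, so $O(r^2\log d)$ sets suffice. Taking $r=(2\Delta+1)^2$ completes Theorem 4.8.

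*Proof of Corollary 4.6.* The upper bound follows from Theorem 4.3 and (4). When $2s>d$, use $\mathrm{sel}(d,2s)\le d<2s$.

If $m<\lceil\log_2(d+1)\rceil$, then some signature is empty or two signatures coincide. Lemma F.1, with singleton sets $P,P'$ in the second case, gives two acyclic models that the design confuses.

If $m<s$, every set of $s$ nodes has fewer than $s$ traces. Theorem 4.5 then gives two confused models of loop size at most $s$.

The two exact values follow from $\mathrm{sel}(d,2)=\lceil\log_2(d+1)\rceil$ and $\mathrm{sel}(d,2d)\le d$. ∎

*Proof of the bounds in Theorem 4.7.* For the upper bound, take the $k$ singletons and adjoin $K$ to each set of a smallest $2s$-selective design on $[d]\setminus K$.

The class contains all acyclic models with independent residuals, which gives the logarithmic lower bound. If $m<k+s$, apply Theorem 4.5 to a set consisting of $K$ and $s$ other nodes. After $K$ is deleted, both resulting graphs have loop size at most $s$, so both models belong to the class. ∎
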